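\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{conv}[thm]{Convention}

\newcommand{\z}{\mathbf 0}
\newcommand{\suc}{\mathbf S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\N}{\ \mathsf N}
\newcommand{\B}{\ \mathsf B}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\ev}[1]{\Downarrow_{#1}}
\newcommand{\IS}{\mathrm I\Sigma_1}
\newcommand{\falsum}{\ulcorner \z=\num 1\urcorner}
\newcommand{\Chk}{\mathit{Chk}}
\newcommand{\ChkQf}{\mathit{Chk}_{\mathrm{qf}}}
\newcommand{\Frag}{\mathit{Frag}}
\newcommand{\Subst}{\mathit{Subst}}
\newcommand{\Tru}{\mathit{True}}
\newcommand{\Aff}{\mathit{Aff}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\Core}{\mathit{Core}}
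\newcommand{\Sound}{\mathit{Sound}}

\begin{document}

\title{A Short Proof of Internal Consistency \\
for Two Fragments of Reflective Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective Grounded Arithmetic (RGA) is a paracomplete arithmetic of untyped
programs. Ford showed that RGA proves the consistency and the soundness of two
decided classes of its own proofs: the $\forall$-free proofs, and a larger
fragment that admits quantifiers. This paper derives all four sentences from one
soundness induction. A transfer theorem lets the induction step be argued
classically, in $\IS$. A budget on evaluation makes truth a $\Sigma_1$ condition
even at quantified hypotheses, which removes the paths and guards of the original
argument. The proof is not mechanized. It takes Ford's machines as he describes
them, under the usual convention that $\IS$ verifies those descriptions. Apart
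from basic facts about $\IS$, the only theorem it imports is free-cut
elimination.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An arithmetic that cannot prove its own consistency can often prove the
consistency of a large part of itself. The classical recipe is brief: define
truth for that part, and show by induction on proofs that true hypotheses have
true conclusions. The recipe assumes that the system can prove an implication by
supposing its antecedent. This paper asks how brief the argument can remain in a
system where that step is restricted.

Ford's Reflective Grounded Arithmetic, RGA~\cite{rga}, has this restriction. Its
formulas are programs, which may diverge, and only a hypothesis proved to be true
or false can be discharged. In~\cite{source}, called \emph{the source} below, Ford
shows that RGA nevertheless proves two classes of its own proofs consistent and
sound (Theorem~\ref{thm:main}). He runs two inductions over coded proofs, each
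with 41 cases. The induction for the larger class unfolds the proof into a tree
and visits the tree in post-order. Along each path it carries an environment and
a guard, made of fuel-bounded instances of a self-referential formula, and a
further induction shows that the guards are decided.

\paragraph{Takeaways.}
The proof given here has three steps.
\begin{enumerate}
\item[(a)] \emph{Classical reasoning transfers to RGA}
  (Section~\ref{sec:transfer}). An implication between $\Pi_2$ formulas that
  $\IS$ proves becomes an RGA entailment. An entailment is all that RGA's
  induction rule needs.
\item[(b)] \emph{With a budget, soundness is a $\Pi_2$ statement}
  (Section~\ref{sec:sound}). Line $i$ of a proof is given the cost $3^i$. A
  universal counts as true when some line introduces it from true hypotheses and
  the budget covers that line's cost. For proofs whose substituted terms and
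  critical formulas are $\forall$-free, soundness follows by induction on the
  budget.
\item[(c)] \emph{Both of Ford's classes consist of such proofs}
  (Section~\ref{sec:con}). The two consistency sentences follow at once. Each
  soundness sentence needs one more lemma, which converts to the source's notion
  of truth.
\end{enumerate}

\paragraph{What is new.}
The theorem is Ford's. The contributions here are the transfer theorem for RGA
and the budgeted clause for universals; Section~\ref{sec:related} credits the
ideas behind them. The proof never unfolds a derivation, and it treats cut
formulas and case hypotheses alike. Consistency is obtained without the source's
decider or value record, and from two of the four conditions that define its
fragment. No lemma of the source is assumed.

\paragraph{Kinds of claim.}
The results assert that RGA derivations exist. They are proved on paper, for the
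rules of Figure~\ref{fig:rules} and under the arithmetization convention of
\S\ref{sec:machines}. The source's schematic theorems, its conditional
consistency theorems and its polynomial normalizer are separate results and are
not treated.

\paragraph{Outline.}
Section~\ref{sec:bg} fixes the system and states the theorem.
Sections~\ref{sec:transfer} to~\ref{sec:con} carry out the three steps.
Section~\ref{sec:base} lists what the proof relies on,
Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:concl}
concludes.

\section{Background}
\label{sec:bg}

\subsection{Reflective Grounded Arithmetic}

\paragraph{The language.}
Terms, which also serve as formulas, are given by
\[
 t ::= x \mid \bot \mid \z \mid \suc t \mid t=t \mid \neg t \mid t\lor t
 \mid \lambda x.t \mid t\cdot t \mid \cR \mid \cA .
\]
Here $\cR$ is a recursor and $\cA$ is the universal quantifier. A term is
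\emph{$\forall$-free} if $\cA$ does not occur in it. Application associates to
the left, so every term is uniquely $f\cdot\vec w$, where the \emph{head} $f$ is
not an application and $\vec w$ is a possibly empty list. The numeral $\num n$ is
$\suc^n\z$. The abbreviations are
\[
\begin{array}{lll}
 a\N \equiv (a=a), & a\B \equiv a\lor\neg a, & a\to b \equiv \neg a\lor b,\\
 a\wedge b \equiv \neg(\neg a\lor\neg b), &
 \forall x.\,b \equiv \cA\cdot\lambda x.b, &
 \exists x.\,b \equiv \neg\forall x.\,\neg b .
\end{array}
\]
Put $\rho_0(g,h)=g$ and
$\rho_{n+1}(g,h)=h\cdot\num n\cdot(\cR\cdot g\cdot h\cdot\num n)$. The \emph{head
steps} are
\[
 (\lambda x.b)\cdot a\cdot\vec w \leadsto b[a/x]\cdot\vec w ,\qquad
 \cR\cdot g\cdot h\cdot\num n\cdot\vec w \leadsto \rho_n(g,h)\cdot\vec w .
\]

\begin{figure}[t]
\small
\textit{Local rules.} Premises and conclusion share a context, which is omitted;
$\Leftrightarrow$ stands for rules in both directions.
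\[
\begin{array}{ll}
\text{logic} & a,\neg a\Rightarrow c \qquad a\Leftrightarrow\neg\neg a \qquad
  a\Rightarrow a\lor b \qquad b\Rightarrow a\lor b \qquad
  \neg a,\neg b\Leftrightarrow\neg(a\lor b)\\[2pt]
\text{truth values} & a\Leftrightarrow a=\num 1 \qquad
  \neg a\Leftrightarrow a=\z\\[2pt]
\text{numbers} & \Rightarrow\z\N \qquad a\N\Leftrightarrow\suc a\N \qquad
  a\N\Rightarrow\suc a\ne\z \qquad \bot\N\Rightarrow c\\[2pt]
 & \suc a=\suc b\Rightarrow a=b \qquad
  a\ne b\Leftrightarrow\suc a\ne\suc b\\[2pt]
\text{equality} & a=b\Rightarrow b=a \qquad a\ne b\Rightarrow b\ne a \qquad
  a\N,\ b\N\Leftrightarrow(a=b)\B\\[2pt]
\text{conversion, for } t\leadsto t' & t\Leftrightarrow t' \qquad
  \neg t\Rightarrow\neg t' \qquad t'=b\Rightarrow t=b
\end{array}
\]
\textit{Rules about contexts.} In $(\forall\mathrm I)$ and
$(\neg\forall\mathrm E)$ the variable $x$ is fresh.
\begin{gather*}
\frac{}{c,\Gamma\vdash c}\,(\mathrm{hyp})\qquad
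\frac{\Gamma\vdash c}{a,\Gamma\vdash c}\,(\mathrm{wk})\qquad
\frac{\Gamma\vdash c}{\Gamma[t/x]\vdash c[t/x]}\,(\mathrm{sub})\qquad
\frac{x\N,\Gamma\vdash u\cdot x}{\Gamma\vdash\cA\cdot u}\,(\forall\mathrm I)\\[4pt]
\frac{\Gamma\vdash a\quad a,\Gamma\vdash c}{\Gamma\vdash c}\,(\mathrm{cut})\qquad
\frac{\Gamma\vdash a\lor b\quad a,\Gamma\vdash c\quad b,\Gamma\vdash c}
     {\Gamma\vdash c}\,(\lor\mathrm E)\\[4pt]
\frac{\Gamma\vdash\neg(\cA\cdot u)\quad x\N,\neg(u\cdot x),\Gamma\vdash c}
     {\Gamma\vdash c}\,(\neg\forall\mathrm E)
\end{gather*}
\textit{Swap rules}, with their \emph{critical formulas} on the right. In
$(\mathrm{ind})$ the variable $x$ is not free in $\Gamma$.
\[
\begin{array}{c@{\qquad}l}
\dfrac{\Gamma\vdash\cA\cdot u\quad\Gamma\vdash a\N}{\Gamma\vdash u\cdot a}
  \,(\forall\mathrm E)\qquad
\dfrac{\Gamma\vdash\neg(u\cdot a)\quad\Gamma\vdash a\N}
      {\Gamma\vdash\neg(\cA\cdot u)}\,(\neg\forall\mathrm I) & u\cdot x\\[12pt]
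\dfrac{\Gamma\vdash a=b\quad\Gamma\vdash c[a/x]}{\Gamma\vdash c[b/x]}
  \,({=}\mathrm E) & c\\[12pt]
\dfrac{\Gamma\vdash a\N\quad
       \Gamma\vdash (h\cdot a\cdot(\cR\cdot g\cdot h\cdot a))\N}
      {\Gamma\vdash\cR\cdot g\cdot h\cdot\suc a
        =h\cdot a\cdot(\cR\cdot g\cdot h\cdot a)}\,(\mathrm{rec})
  & h\cdot x\cdot(\cR\cdot g\cdot h\cdot x)\\[12pt]
\dfrac{\Gamma\vdash c[\z/x]\quad x\N,c,\Gamma\vdash c[\suc x/x]\quad
       \Gamma\vdash a\N}{\Gamma\vdash c[a/x]}\,(\mathrm{ind}) & c
\end{array}
\]
\caption{The rules of RGA, without the two reflexivity rules, which merely repeat
their premise.}
\label{fig:rules}
\end{figure}

\paragraph{The proof system.}
Figure~\ref{fig:rules} gives the rules for judgments $\Gamma\vdash c$, with
$\Gamma$ a finite set. The official syntax has de Bruijn indices, and this paper
uses names. The official syntax also admits ill-formed trees, and side conditions
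on the rules keep these out of all conclusions. Here ``term'' always means a
well-formed term.

\subsection{The machines and the theorem}
\label{sec:machines}

Terms and proofs are identified with their codes. The source defines the
following RGA terms.
\begin{itemize}
\item $\Chk(p,c)$ tests that $p$ is a proof of $\emptyset\vdash c$, written as a
  list of judgments. $\ChkQf(p,c)$ also tests that all these judgments are
  $\forall$-free.
\item $\Frag(p)$ puts four conditions on the rule instances that the checker
  finds in $p$. Two of them matter here: the term $t$ of each $(\mathrm{sub})$ is
  $\forall$-free, and so is the critical formula of each swap rule.
\item $\Subst(\z,c)$ applies the empty substitution to the term $c$, and so
  returns $c$.
\item $\Tru(c)$ is $\exists s.\,\Aff(s,c)$, where $\Aff(s,c)$ tests that an
  interpreter, the \emph{decider}, gives $c$ the value $1$ at fuel $s$. The
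  \emph{value record} $\Val_r(c)$ is a self-referential formula saying that $c$
  has the value $r$. Their clauses are recalled where they are needed, in
  \S\ref{sec:true} and \S\ref{sec:val}.
\end{itemize}

\begin{conv}[arithmetization]
\label{conv:arith}
The source's tests and operations on codes are explicit primitive-recursive
programs, described there in words. As is usual in written proofs about
consistency statements, they are taken to meet their descriptions provably in
$\IS$ with their recursion equations.
\end{conv}

\noindent
These descriptions concern lists, substitution, rule instances and single steps
of the decider. None of them says that a derivable term has a value.

\begin{thm}[Ford {\cite[Theorems 5.3 and 5.7]{source}}]
\label{thm:main}
With the machines read as in Convention~\ref{conv:arith}, RGA derives from no
hypotheses:
\begin{enumerate}
\item $\forall p.\ \neg\ChkQf(p,\falsum)$;
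\item $\forall p.\ \Frag(p)\to\neg\Chk(p,\falsum)$;
\item $\forall p.\,\forall c.\ \ChkQf(p,c)\to\Tru(\Subst(\z,c))$;
\item $\forall p.\ \Frag(p)\to\forall c.\ \Chk(p,c)\to\Val_1(\Subst(\z,c))$.
\end{enumerate}
\end{thm}

\section{Classical arithmetic inside RGA}
\label{sec:transfer}

\subsection{Total and decided terms}

Symmetry and $({=}\mathrm E)$ give transitivity, and they give $a\N$ and $b\N$
from $a=b$. A head step $t\leadsto t'$ can be undone under a negation, by passing
from $\neg t'$ through $t'=\z$ and $t=\z$ to $\neg t$. RGA therefore has modus
ponens and the usual introduction and elimination rules for $\wedge$, $\lor$,
$\forall$ and $\exists$, provided that each instantiating term is proved to be a
number. Given $a\B$, a hypothesis $a$ can be discharged by cases.

Call a term $t$ with free variables among $\vec x$ \emph{total} if
$\vec x\N\vdash t\N$, and \emph{decided} if $\vec x\N\vdash t\B$. By
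$(\mathrm{sub})$ and $(\mathrm{cut})$, both properties survive the substitution of
total terms.

\begin{lem}
\label{lem:total}
The following hold, each equation being derived under the hypotheses that its
variables are numbers.
\begin{enumerate}
\item The terms $x$, $\z$ and $\suc x$ are total. If $t\leadsto t'$ and $t'$ is
  total, then $t$ is total and RGA derives $t=t'$.
\item Let $g$ and $h\cdot x\cdot y$ be total, with $x,y$ fresh. Then
  $F(x)\equiv\cR\cdot g\cdot h\cdot x$ is total, and RGA derives $F(\z)=g$ and
  $F(\suc x)=h\cdot x\cdot F(x)$.
\item An equation between total terms is decided. Decided terms are total, and
  are closed under $\neg$ and $\lor$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Use the number rules. Conversion turns $t'=t'$ into $t=t'$, which gives
$t\N$.

(2) Part 1 handles $F(\z)$. From $x\N$ and $F(x)\N$ one gets
$(h\cdot x\cdot F(x))\N$. So $(\mathrm{rec})$ gives the second equation, and with
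it $F(\suc x)\N$. Now $(\mathrm{ind})$ shows that $F(x)$ is total.

(3) Use the equality rules for the first claim. For the others, argue by cases
with the truth-value and logic rules.
\end{proof}

\noindent
So every program built by composition and primitive recursion is total, and RGA
derives its recursion equations.

\subsection{The transfer theorem}

\begin{defi}
The classical first-order theory $T$ has a function symbol for each total term
and a predicate symbol for each decided term. Its formulas are read as RGA terms
by substituting arguments into these terms. The \emph{$\Sigma$-formulas} are built
from quantifier-free formulas by $\lor$ and $\exists$. A \emph{$\Pi$-formula} is
$\forall\vec y.\,\varphi$ with $\varphi$ a $\Sigma$-formula. The axioms of $T$ are
induction for $\Sigma$-formulas, and all quantifier-free $\theta(\vec x)$ such
that $\vec x\N\vdash\theta$ in RGA.
\end{defi}

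\noindent
By Lemma~\ref{lem:total}, every term of $T$ is total and every quantifier-free
formula is decided. The axioms include the equality axioms, the successor axioms
and all primitive recursion equations, so $T$ contains $\IS$. In particular $T$
has $\Sigma_1$ and $\Pi_1$ induction, closure of $\Sigma_1$ under bounded
quantifiers, and the elementary theory of syntax~\cite[Ch.~I]{hp}. Each $\Pi_2$
formula is equivalent in $T$ to a $\Pi$-formula.

The proof below uses \emph{free-cut elimination}, in the following form
(\cite[\S1.4.2]{buss}; see also~\cite{bb}). Let a class $\Phi$ of formulas contain
the atomic formulas and be closed under subformulas and term substitution. Extend
the classical sequent calculus by a substitution-closed set of initial sequents of
$\Phi$-formulas, and by the induction rule
\[
 \frac{\varphi(y),\Gamma\Longrightarrow\Delta,\varphi(\suc y)}
      {\varphi(\z),\Gamma\Longrightarrow\Delta,\varphi(t)}
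 \qquad(\varphi\in\Phi,\ y\text{ an eigenvariable}).
\]
Then each provable sequent of $\Phi$-formulas has a proof containing only
$\Phi$-formulas.

\begin{thm}[transfer]
\label{thm:transfer}
Let $H$ and $G$ be $\Pi$-formulas with free variables among $\vec z$. If $T$
proves $H\to G$, then $\vec z\N,\,H\vdash G$ in RGA.
\end{thm}

\begin{proof}
Write $H=\forall\vec y.\,\eta(\vec y)$ and $G=\forall\vec y.\,\psi(\vec y)$, and
regard $\vec z$ as new constants. Take as initial sequents
${}\Longrightarrow\theta$, for every term instance $\theta$ of $\eta$ or of a
quantifier-free axiom. With induction for $\Sigma$-formulas these prove
${}\Longrightarrow\psi$. Choose a proof containing only $\Sigma$-formulas.

For each sequent $\Gamma\Longrightarrow\Delta$ of this proof, with free variables
among $\vec x$, RGA derives
\[
 \vec z\N,\ \vec x\N,\ H,\ \Gamma\ \vdash\ \textstyle\bigvee\Delta ,
\]
where the empty disjunction is $\z\ne\z$. This is shown by induction on the proof.
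A hypothesis $x\N$ about a variable that no longer occurs is removed by
substituting $\z$ and cutting.
\begin{itemize}
\item An initial sequent is an identity, an instance of a derivable formula, or
  an instance of $H$ at total terms.
\item The structural rules, cut and the rules for $\lor$ follow by introducing
  and eliminating disjunctions.
\item The rules for $\neg$ act only on quantifier-free formulas. The left rule
  uses $a,\neg a\Rightarrow c$. The right rule is a case split on a decided term.
\item The rules for $\exists$ are RGA's own, since all witnesses are total. The
  rules for $\forall$ do not occur.
\item For the induction rule, apply $(\mathrm{ind})$ to the formula
  $\bigvee\Delta\lor\varphi(y)$. Its base follows from the hypothesis
  $\varphi(\z)$, and its step from the premise, by cases. The eigenvariable $y$
  does not occur free in $H$.
\end{itemize}
At the last sequent, introduce the quantifiers $\forall\vec y$.
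\end{proof}

\begin{cor}
\label{cor:ind}
Let $P(m)$ be a $\Pi$-formula with no free variable but $m$. If $T$ proves $P(0)$
and $P(m)\to P(m+1)$, then RGA derives every $\Pi$-sentence provable in
$T+\forall m.\,P(m)$.
\end{cor}

\begin{proof}
Transfer gives $\vdash P(\z)$ and $m\N,P(m)\vdash P(\suc m)$. By $(\mathrm{ind})$
and $(\forall\mathrm I)$, $\vdash\forall m.\,P(m)$. Apply transfer again with this
sentence as $H$, and cut.
\end{proof}

\noindent
A total term that $T$ proves to be $0/1$-valued is decided, by transfer and the
truth-value rules. So the source's tests are all quantifier-free formulas of $T$.

\emph{Classical versus RGA.} The classical implication $P(m)\to P(m+1)$ is never
asserted in RGA. It arrives as an entailment and is consumed by $(\mathrm{ind})$,
so $P$ need not be decided.

\section{Soundness, budget by budget}
\label{sec:sound}

All definitions and proofs in this section take place in $T$.

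\subsection{Evaluation within a budget}

A \emph{derivation} is a list of lines $\Gamma_i\vdash c_i$, for $i=0,1,\dots$,
each annotated with a rule instance that yields it from earlier lines. It is
\emph{tame} if the substituted terms and critical formulas of these instances are
all $\forall$-free. An \emph{environment} $\sigma$ is a finite substitution of
$\forall$-free terms for variables, and $\sigma[x{:=}t]$ is its update at $x$.
(With de Bruijn indices, the update at a fresh variable also shifts the other
variables of the judgment.)

\begin{defi}
\label{def:eval}
Fix a tame derivation. The relation $t\ev k r$, read ``the term $t$ has the value
$r$ within budget $k$'', is generated by these clauses.
\[
\begin{array}{lll}
(\z) & \z\ev k 0; &\\
(\suc) & \suc a\ev k n+1 & \text{if } a\ev k n;\\
(=) & (a=b)\ev k r & \text{if } a\ev k n \text{ and } b\ev k n',
   \text{ where $r$ is $1$ for $n=n'$ and $0$ otherwise};\\
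(\neg) & \neg a\ev k 1-r & \text{if } a\ev k r \text{ and } r\le1;\\
(\lor) & a\lor b\ev k 1 & \text{if } a\ev k1 \text{ or } b\ev k1;\\
 & a\lor b\ev k 0 & \text{if } a\ev k0 \text{ and } b\ev k0;\\
(\beta) & (\lambda x.b)\cdot a\cdot\vec w\ev k r
   & \text{if } b[a/x]\cdot\vec w\ev k r;\\
(\cR) & \cR\cdot g\cdot h\cdot a\cdot\vec w\ev k r
   & \text{if } a\ev k n \text{ and } \rho_n(g,h)\cdot\vec w\ev k r;\\
(\cA_0) & \cA\cdot u\ev k 0 & \text{if } u\cdot\num n\ev k 0 \text{ for some } n;\\
(\cA_1) & \cA\cdot\sigma u\ev k 1
   & \text{if line $i$ is $\Gamma_i\vdash\cA\cdot u$, obtained by
     $(\forall\mathrm I)$, $\sigma$ is an environment,}\\
 & & j+3^i\le k, \text{ and } \sigma\gamma\ev j1 \text{ for all }
     \gamma\in\Gamma_i .
\end{array}
\]
A term is \emph{true within $k$} if it has the value $1$ within $k$, and a context
is true within $k$ if all its members are.
\end{defi}

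\noindent
Variables, $\bot$ and ill-formed hypotheses have no value. Formally, an
\emph{evaluation} is a finite list of entries $(t,k,r)$, each annotated with a
clause instance that yields it from earlier entries. So $t\ev k r$ is $\Sigma_1$,
and so is the truth of a context.

\paragraph{Example.}
Let the lines be $x\N\vdash x=x$, then $x\N\vdash(\lambda x.\,x=x)\cdot x$, then
$\vdash\forall x.\,x=x$. Clause $(\cA_1)$ makes the universal true within budget
$9$ without evaluating any instance. That the instances are true has to be proved.

\begin{lem}
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $t\ev k r$, then $t\ev l r$ for all $l\ge k$, and for all $l$ when $t$ is
  $\forall$-free.
\item Within every budget, $\num n$ has the value $n$ and no other.
\item If $t\leadsto t'$, then $t$ and $t'$ have the same values within each
  budget.
\end{enumerate}
\end{lem}

\begin{proof}
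(1) Fix $l$ and use $\Sigma_1$ induction along an evaluation. Only $(\cA_1)$
constrains the budget, and only from below. A clause for a $\forall$-free term is
not $(\cA_1)$, and its premises concern $\forall$-free terms.
(2) Use induction on $n$.
(3) The only clause that fits $t$ is $(\beta)$ or $(\cR)$. In the second case
part~2 fixes the value of the counter.
\end{proof}

\begin{defi}
$\Sound(m)$ says: for every tame derivation, every line $i$, every environment
$\sigma$ and every $j$ with $j+3^i\le m$,
\[
 \text{if $\sigma\Gamma_i$ is true within $j$, then $\sigma c_i$ is true within
 $j+3^i$.}
\]
\end{defi}

\noindent
This is a universally quantified implication between $\Sigma_1$ conditions, and it
is taken in its prenex form, a $\Pi$-formula.

\subsection{Instances, uniqueness and replacement}

\begin{lem}[instances]
\label{lem:inst}
Assume $\Sound(m)$ and $k\le m+1$. If $\cA\cdot u\ev k1$, then $k>0$ and
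$u\cdot\num n\ev{k-1}1$ for every $n$.
\end{lem}

\begin{proof}
The value comes from $(\cA_1)$, with data $i$, $j$, $\sigma$ and $u=\sigma u'$.
The premise of line $i$ is a line $i'<i$ of the form
$x\N,\Gamma_i\vdash u'\cdot x$. Its context is true within $j$ under
$\sigma[x{:=}\num n]$, and $j+3^{i'}\le k-1\le m$. Apply $\Sound(m)$ and
Lemma~\ref{lem:basic}(1).
\end{proof}

\begin{lem}[uniqueness]
\label{lem:uniq}
Assume $\Sound(m)$ and $k,l\le m+1$. If $t\ev k r$ and $t\cdot\vec w\ev l r'$,
then $\vec w$ is empty and $r=r'$.
\end{lem}

\begin{proof}
Use induction on $k+l$, and inside it induction along the evaluation of $t$. Both
inductions are on $\Pi_1$ formulas.

Suppose that $t$ is evaluated by $(\beta)$ or $(\cR)$. Then $t\cdot\vec w$ is
evaluated by the same clause. For $(\cR)$, the inner hypothesis shows that the
counter receives the same value both times. In either case the remaining premises
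have the forms $t'\ev k r$ and $t'\cdot\vec w\ev l r'$, and the inner hypothesis
applies.

In all other cases no clause fits $t\cdot\vec w$ unless $\vec w$ is empty. For
$\z$, $\suc$, $=$, $\neg$ and $\lor$, the inner hypothesis at the arguments gives
$r=r'$. Finally let $t=\cA\cdot u$ and $r\ne r'$. By Lemma~\ref{lem:inst}, some
$u\cdot\num n$ then has the value $0$ within one of the two budgets, and the value
$1$ within the other budget minus one. This contradicts the outer hypothesis.
\end{proof}

\begin{lem}[replacement]
\label{lem:repl}
Assume $\Sound(m)$ and $k\le m+1$. Let $a\ev k n$ and $b\ev k n$, and let $C$ be
$\forall$-free. If $C[a/x]\ev k r$, then $C[b/x]\ev k r$.
\end{lem}

\begin{proof}
Use induction along the given evaluation, treating at each entry $(t,k,r)$ all
$\forall$-free $C$ with $C[a/x]=t$. These $C$ arise from $t$ by writing $x$ at
some positions. Their codes therefore have a primitive-recursive bound, and the
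induction formula is $\Sigma_1$.

If $C=x\cdot\vec w$, then Lemma~\ref{lem:uniq} applied to $a$ shows that $\vec w$
is empty and $r=n$. So $C[b/x]=b$ has the value $r$.

Otherwise the heads of $C$, $C[a/x]$ and $C[b/x]$ have the same outer operator,
which is not $\cA$, and are applied to equally many arguments. The entry thus
comes from one of the clauses $(\z)$ to $(\cR)$. Each premise concerns a term
$C'[a/x]$ with $C'$ $\forall$-free, because substitution commutes with
$\beta$-contraction and with forming $\rho_{n'}$. By the induction hypothesis
$C'[b/x]$ has the same value, and the same clause gives $C[b/x]\ev k r$.
\end{proof}

\subsection{The induction step}

\begin{thm}
\label{thm:step}
$T$ proves $\Sound(0)$ and $\Sound(m)\to\Sound(m+1)$.
\end{thm}

\begin{proof}
$\Sound(0)$ is vacuous. Assume $\Sound(m)$ and put $k=m+1$. The new case has
$j+3^i=k$ and $\sigma\Gamma_i$ true within $j$, and the goal is
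$\sigma c_i\ev k1$.

If line $i$ has premises, then $i\ge1$; put $j'=j+3^{i-1}$. Since
$j'+3^{i-1}\le m$, the assumption and Lemma~\ref{lem:basic}(1) give two facts, for
each premise $\Gamma'\vdash c'$ and each environment $\tau$:
\begin{enumerate}
\item[(i)] if $\tau\Gamma'$ is true within $j$, then $\tau c'$ is true within
  $j'$, and hence within $k$;
\item[(ii)] if $\tau\Gamma'$ is true within $j'$, then $\tau c'$ is true within
  $k$.
\end{enumerate}
In particular (i) applies with $\tau=\sigma$ whenever $\Gamma'\subseteq\Gamma_i$.
Now consider the rule of line $i$.

\emph{Hypothesis, weakening and the local rules.} The first two are immediate. The
premises $a$ and $\neg a$ cannot both be true, by Lemma~\ref{lem:uniq}, and $\bot$
has no value. The conversions are Lemma~\ref{lem:basic}(3). Every other local rule
is read off the clauses $(\z)$ to $(\lor)$. These show that $a\N$ is true exactly
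when $a$ has a value, that $a=b$ is true exactly when the two sides have a common
value, that $a\ne b$ is true exactly when they have different values, and that
$\neg a$ is true exactly when $a$ has the value $0$.

\emph{Substitution.} The substituted term $t$ is $\forall$-free, so
$\tau=\sigma[x{:=}\sigma t]$ is an environment. Apply (i).

\emph{Universal introduction.} This is clause $(\cA_1)$, with the given $i$, $j$
and $\sigma$.

\emph{Cut, $(\lor\mathrm E)$ and $(\neg\forall\mathrm E)$.} By (i), the first
premise has a conclusion that is true within $j'$ under $\sigma$. So within $j'$
the cut formula is true, or one of the disjuncts is true, or some
$\neg(\sigma u\cdot\num n)$ is true. Apply (ii) to the premise that has this
hypothesis, with $\tau=\sigma$ in the first two cases and
$\tau=\sigma[x{:=}\num n]$ in the third.

\emph{The swap rules other than induction.} Rename the variable $x$ of the
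critical formula to be fresh, and write $a,b,c,u,g,h$ for the images of these
terms under $\sigma$. The critical formula is still $\forall$-free, so
Lemma~\ref{lem:repl} applies to it. In each rule a premise gives $a\ev k n$ for
some $n$.
\begin{itemize}
\item $(\forall\mathrm E)$: by Lemma~\ref{lem:inst}, $u\cdot\num n$ is true.
  Replace $\num n$ by $a$.
\item $(\neg\forall\mathrm I)$: replace $a$ by $\num n$ in $u\cdot a\ev k0$, and
  use $(\cA_0)$.
\item $({=}\mathrm E)$: the terms $a$ and $b$ have a common value. Replace $a$ by
  $b$.
\item $(\mathrm{rec})$: the right side of the conclusion has some value $r$.
  Replacing $a$ by $\num n$ gives $\rho_{n+1}(g,h)\ev k r$. As
  $\suc a\ev k n+1$, clause $(\cR)$ gives the left side the value $r$ too.
\end{itemize}

\emph{Induction.} Put $\tau_n=\sigma[x{:=}\num n]$. Each $\tau_nc$ is
$\forall$-free, so its truth does not depend on the budget, by
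Lemma~\ref{lem:basic}(1). The first premise makes $\tau_0c$ true. If $\tau_nc$ is
true, then the context of the second premise is true within $j$ under $\tau_n$, so
(i) makes $\tau_{n+1}c$ true. By $\Sigma_1$ induction every $\tau_nc$ is true. The
third premise gives $\sigma a\ev k n$ for some $n$, and Lemma~\ref{lem:repl}
passes from $\tau_nc$ to $\sigma(c[a/x])$.
\end{proof}

\paragraph{Where the argument stops.}
The last case returns to the budget $j$ after each pass through the induction
step. With a quantified induction formula each pass could raise the budget, and
the cost $3^i$ would no longer suffice. So the argument does not cover all of RGA.

\section{Consistency, from tame derivations to the two classes}
\label{sec:con}

Let $T^+$ be $T+\forall m.\,\Sound(m)$. By Theorem~\ref{thm:step} and
Corollary~\ref{cor:ind}, \emph{RGA derives every $\Pi$-sentence that $T^+$
proves}. In $T^+$, Lemma~\ref{lem:inst} holds for all budgets.

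\subsection{The two consistency sentences}

\begin{lem}
\label{lem:root}
$T^+$ proves: if $\ChkQf(p,c)$, or if $\Frag(p)$ and $\Chk(p,c)$, then
$c\ev k1$ for some tame derivation and some $k$.
\end{lem}

\begin{proof}
List the judgments of $p$ with premises first, and annotate each with the rule
instance that the checker finds. Under $\Frag(p)$ this derivation is tame by
definition.

Suppose instead that all judgments are $\forall$-free. The terms $u,g,h$ of a swap
rule occur in its judgments, and so does an instance of its formula $c$. Hence the
critical formulas are $\forall$-free. The term $t$ of a substitution occurs in the
resulting judgment, unless $x$ is not free in the premise, and then $t$ can be
changed to $\z$. So again there is a tame derivation.

Apply $\Sound(3^i)$ to the line $i$ that reads $\emptyset\vdash c$, with $j=0$ and
the empty environment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
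By clause $(=)$ and Lemma~\ref{lem:basic}(2), $\z=\num1$ never has the value $1$.
So $T^+$ proves both sentences, by Lemma~\ref{lem:root}. Both are $\Pi$-sentences.
\end{proof}

\subsection{Soundness for the truth predicate}
\label{sec:true}

A \emph{verdict} of the source's decider is a value or a head form. There are no
verdicts at fuel $0$, and those at fuel $s+1$ are computed from those at fuel $s$.
The operators $\z,\suc,=,\neg,\lor$ follow their clauses in
Definition~\ref{def:eval}. The terms $\lambda x.b$, $\cR$ and $\cA$ are their own
head forms. At $t\cdot a$ the decider looks up the head form $f$ of $t$.
\begin{itemize}
\item If $f$ is $\cR$ or $\cR\cdot g$, it returns the head form $f\cdot a$.
\item If $f$ is $\lambda x.b$, it copies the verdict of $b[a/x]$.
\item If $f$ is $\cR\cdot g\cdot h$ and $a$ has the value $n$, it copies the
  verdict of $\rho_n(g,h)$.
\item If $f$ is $\cA$, it runs a bounded proof search. It returns $1$ only on
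  finding a proof of $x\N\vdash a\cdot x$ with $x$ fresh, and $0$ only on finding
  a proof of some $\emptyset\vdash\neg(a\cdot\num n)$.
\end{itemize}

\begin{lem}
\label{lem:dec}
$T$ proves: if $t$ is $\forall$-free and $t\ev k r$, then the decider gives $t$
the value $r$ at some fuel.
\end{lem}

\begin{proof}
Consider only $\forall$-free terms. By $\Pi_1$ induction on the fuel, their head
forms are $\forall$-free and their verdicts persist as the fuel grows.

Say that $t$ \emph{follows} $t'$ with delay $\delta$ if, for all $s$, each verdict
of $t'$ at fuel $s$ is a verdict of $t$ at fuel $s+\delta$. The decider reads the
left part of an application only through its head form, so $t\cdot w$ then follows
$t'\cdot w$ with the same delay. By $\Pi_1$ induction this extends to lists
$\vec w$.

Now $(\lambda x.b)\cdot a$ follows $b[a/x]$ with delay $1$. If $a$ has the value
$n$ at fuel $s_0$, then $\cR\cdot g\cdot h\cdot a$ follows $\rho_n(g,h)$ with
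delay $s_0+3$. So ``having the value $r$ at some fuel'' is closed under $(\beta)$
and $(\cR)$. By persistence it is closed under $(\z)$ to $(\lor)$. Conclude by
$\Sigma_1$ induction along the evaluation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
If $\ChkQf(p,c)$, then $c$ is a $\forall$-free term and $\Subst(\z,c)=c$. So $T^+$
proves this $\Pi$-sentence, by Lemmas~\ref{lem:root} and~\ref{lem:dec}.
\end{proof}

\subsection{Soundness for the value record}
\label{sec:val}

The record $\Val_r(t)$ is $\exists s.\,\Body(s,r,t)$. Here $\Body$ is a
self-application that unfolds to the conjunction of $\Core(s,r,t)$ and an
\emph{exclusivity conjunct}, which denies the record of $t$ at values other than
$r$. The core is false at fuel $0$. At other fuels it is a disjunction of
\emph{rows}, each guarded by a decided test of the shape of $t$.

There is a row for each of the clauses $(\z)$ to $(\cR)$, except that the row for
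$(\beta)$ copies a value along any head step. These rows read their premises as
$\Body$ at some smaller fuel. Two further rows give $\cA\cdot u$ the value $1$ if
$\forall n.\,\Val_1(u\cdot\num n)$, and the value $0$ if
$\exists n.\,\Val_0(u\cdot\num n)$.

The record is outside the language of $T$, so the next proof is carried out in RGA
itself. It obtains facts about codes and evaluations by transfer, and it
discharges only decided hypotheses.

\begin{lem}
\label{lem:val}
RGA derives: for every tame derivation and every entry $(t,k,r)$ of an evaluation
over it, $\Val_r(t)$.
\end{lem}

\begin{proof}
Fix the derivation, and strengthen the conclusion to
$W(t,r)\equiv\Val_r(t)\wedge X(t,r)$, where
\[
 X(t,r)\equiv\forall r'.\,\forall s.\ r'\ne r\to\neg\Core(s,r',t).
\]
The formula $X(t,r)$ refutes $\Body(s,r',t)$ and $\Val_{r'}(t)$ for all $r'\ne r$.
In particular it gives the exclusivity conjunct at $r$.

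Apply $(\mathrm{ind})$ on $k$ to the statement ``every entry of budget $k$ in
every evaluation satisfies $W$''. In both the base and the step, fix the
evaluation and apply $(\mathrm{ind})$ again, to the length of an initial segment.
At an entry obtained by a clause other than $(\cA_1)$, the inner hypothesis gives
$W$ for the premises. At an entry $(\cA\cdot u,k,1)$, Lemma~\ref{lem:inst} is
available in RGA, since in $T^+$ it is a $\Pi$-sentence. It excludes $k=0$, and
together with the outer hypothesis it gives $\forall n.\,W(u\cdot\num n,1)$.

To derive $X(t,r)$, take $r'\ne r$ and refute each row at $r'$. Rows that do not
fit $t$ are refuted by their guards. The others are refuted by $X$ at the
premises, as follows.
\begin{itemize}
\item For $\z$ there is no such row. For $\suc$, $=$, $\neg$ and $\lor$, the
  premises determine $r$, so a row at $r'$ needs a different value for the term of
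  some premise.
\item For $(\beta)$, the row needs the value $r'$ for the contractum.
\item For $(\cR)$, the recursor row needs a value other than $n$ for the counter,
  or the value $r'$ for $\rho_n(g,h)\cdot\vec w$. The head-step row fits only if
  the counter is a numeral. That numeral is $\num n$ by Lemma~\ref{lem:basic}(2),
  so this row also needs $r'$ for $\rho_n(g,h)\cdot\vec w$.
\item For $(\cA_0)$, the premise refutes one instance of
  $\forall n.\,\Val_1(u\cdot\num n)$. For $(\cA_1)$, every instance of
  $\exists n.\,\Val_0(u\cdot\num n)$ is refuted.
\end{itemize}
To derive $\Val_r(t)$, take the row of the entry's own clause. A quantifier row
holds at fuel $1$. Any other row has at most two premises; eliminate their
existential quantifiers and choose a fuel above the witnesses. This gives the
core, and $X(t,r)$ gives the exclusivity conjunct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
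Assume $\Frag(p)$ and $\Chk(p,c)$ in RGA. Lemma~\ref{lem:root}, transferred,
supplies a tame derivation and an evaluation with an entry $(c,k,1)$.
Lemma~\ref{lem:val} gives $\Val_1(c)$, and $c=\Subst(\z,c)$. Discharge the two
decided hypotheses and introduce the quantifiers.
\end{proof}

\subsection{Two more internal sentences}

Theorem~\ref{thm:main} is now proved. Transfer also yields the source's two main
internal sentences about its decider. Write $\Box c$ for the $\Sigma$-formula
saying that the source's proof test accepts some proof of $\emptyset\vdash c$ (its
$\mathit{Cert}_\emptyset(c)$), and $\mathit{Term}(c)$ for the test that $c$ codes
a well-formed term.

\begin{thm}[Ford~\cite{source}]
Under Convention~\ref{conv:arith}, RGA derives
\[
 \forall s.\ \neg\Aff(s,\falsum)
 \qquad\text{and}\qquad
 \forall s.\,\forall c.\ \mathit{Term}(c)\wedge\Aff(s,c)\to\Box c .
\]
\end{thm}

\begin{proof}
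By the decider's clauses for $=$, $\suc$ and $\z$, $T$ proves that $\z=\num1$
receives no value but $0$. Transfer gives the first sentence.

For the second, let $P(s)$ be the $\Pi$-formula saying of every term $t$:
\begin{enumerate}
\item[(a)] if $t$ has the value $r$ at fuel $s$, then $\Box(t=\num r)$;
\item[(b)] if $t$ has the head form $f$ at fuel $s$, then $f$ is a term, and
  $\Box(f\cdot\vec w=\num r)$ implies $\Box(t\cdot\vec w=\num r)$ for all $\vec w$
  and $r$.
\end{enumerate}
$P(0)$ is vacuous. Assume $P(s)$ in $T$. By $\Sigma_1$ induction, the true
equations and disequations between numerals are provable. With (a),
$({=}\mathrm E)$ and the local rules, this settles $\z,\suc,=,\neg,\lor$ at fuel
$s+1$. Terms that are their own head forms need no argument.

At $t\cdot a$, where $t$ has the head form $f$, part (b) reduces both claims to
the same claims about $f\cdot a$. If $f$ is $\cR$ or $\cR\cdot g$, nothing
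remains. If $f$ is $\lambda x.b$ or $\cR\cdot g\cdot h$, apply $P(s)$ to the term
whose verdict is copied and undo the head step by conversion. In the second case,
also replace $\num n$ by $a$, using (a) and $({=}\mathrm E)$. If $f$ is $\cA$,
extend the proof that the search found by $(\forall\mathrm I)$ or
$(\neg\forall\mathrm I)$, and then by a truth-value rule.

So $P(s+1)$ holds. Since $\Box(c=\num1)$ implies $\Box c$,
Corollary~\ref{cor:ind} gives the second sentence.
\end{proof}

\section{Trusted base}
\label{sec:base}

The proof relies on free-cut elimination, on basic facts about $\IS$, and on the
definitions of RGA and its machines as the source presents them. It has not been
machine-checked or compared with the Isabelle files. A mechanization would have to
verify Convention~\ref{conv:arith} for the particular programs in those files, and
no claim is made about its size.

The source displays its main rules and identifies the remaining ones by name or by
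use. Figure~\ref{fig:rules} writes those out. For the typing eliminations of $=$
and $\bot$ the names leave some freedom, such as $\bot\B$ in place of $\bot\N$. No
derivation constructed here uses either rule, and the local case of
Theorem~\ref{thm:step} covers such variants unchanged.

\section{Related work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The closest work is the source~\cite{source}, which contains the only earlier
proof of Theorem~\ref{thm:main} known to the author. Several ingredients are
adapted from it. The clauses of Definition~\ref{def:eval} other than $(\cA_1)$ are
essentially those behind its value record. Lemma~\ref{lem:repl} does the work of
its swap engines, and the case of $(\mathrm{ind})$ follows its treatment of that
rule. Making a universal true by a finite piece of proof is the idea of RGA's own
semantics~\cite{rga}. Clause $(\cA_1)$ draws that piece from the derivation under
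study and charges for it, so that its instances fall under the induction
hypothesis.

\paragraph{Classical proofs in weaker logics.}
That classical proofs of $\Pi_2$ statements often survive in a weaker logic is
well known; see Friedman~\cite{friedman} for Heyting arithmetic and
Burr~\cite{burr} for its fragments. Theorem~\ref{thm:transfer} applies the
familiar sequent-calculus method to RGA. Free-cut elimination is used in the same
way in the witnessing proof of Parsons' theorem~\cite{buss}, and Negri's proof of
Barr's theorem~\cite{negri} likewise reads a normalized classical proof in a
weaker logic.

\paragraph{Closures and asymmetric interpretations.}
The pair of a line and an environment in $(\cA_1)$ is a closure in Landin's
sense~\cite{landin}. Reading hypotheses at one stage and the conclusion at a stage
larger by an exponential is the pattern of asymmetric interpretations, as in
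Cantini's analysis of Kripke--Feferman truth~\cite{cantini}. Here the derivation
under study is not normalized first.

\paragraph{Consistency of fragments.}
Beklemishev~\cite{bek} characterizes induction rules by reflection principles. In
particular, the $\Pi_2$ induction rule over $\IS$ proves the consistency of $\IS$.
That fact is the classical model for Corollary~\ref{cor:ind}, but it is not used
in the proof.

\section{Conclusion}
\label{sec:concl}

RGA's restriction on discharge need not complicate the consistency proofs for its
two decided classes. Once truth carries a budget, soundness for these classes is a
$\Pi_2$ statement whose induction step is provable in classical $\IS$. Such a step
is an RGA entailment, and RGA's induction rule completes the argument.

\paragraph{Future work.}
One task is to mechanize the transfer theorem, so that classical proofs about
codes yield RGA derivations automatically. Another is to find out whether ordinal
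budgets can handle quantified induction formulas.

\begin{thebibliography}{For26b}

\bibitem[BB11]{bb}
A.~Beckmann and S.~R. Buss.
Corrected upper bounds for free-cut elimination.
\emph{Theoretical Computer Science}, 412:5433--5445, 2011.

\bibitem[Bek97]{bek}
L.~D. Beklemishev.
Induction rules, reflection principles, and provably recursive functions.
\emph{Annals of Pure and Applied Logic}, 85:193--242, 1997.

\bibitem[Bur00]{burr}
W.~Burr.
Fragments of Heyting arithmetic.
\emph{Journal of Symbolic Logic}, 65:1223--1240, 2000.

\bibitem[Bus98]{buss}
S.~R. Buss.
First-order proof theory of arithmetic.
In \emph{Handbook of Proof Theory}, pages 79--147. Elsevier, 1998.

\bibitem[Can89]{cantini}
A.~Cantini.
Notes on formal theories of truth.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik},
35:97--130, 1989.

\bibitem[For26a]{rga}
B.~Ford.
Computable quantification in Reflective Grounded Arithmetic.
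arXiv:2607.25533, 2026.

\bibitem[For26b]{source}
B.~Ford.
Internal reasoning and consistency in Reflective Grounded Arithmetic.
arXiv preprint, 2026.

\bibitem[Fri78]{friedman}
H.~Friedman.
Classically and intuitionistically provably recursive functions.
In \emph{Higher Set Theory}, Lecture Notes in Mathematics 669, pages 21--27.
Springer, 1978.

\bibitem[HP93]{hp}
P.~H\'ajek and P.~Pudl\'ak.
\emph{Metamathematics of First-Order Arithmetic}.
Springer, 1993.

\bibitem[Lan64]{landin}
P.~J. Landin.
The mechanical evaluation of expressions.
\emph{The Computer Journal}, 6:308--320, 1964.

\bibitem[Neg03]{negri}
S.~Negri.
Contraction-free sequent calculi for geometric theories with an application to
Barr's theorem.
\emph{Archive for Mathematical Logic}, 42:389--401, 2003.

\end{thebibliography}

\end{document}
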